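\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A short proof of a matrix multiplication bound\\through exact interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a self-contained proof that two $n\times n$ matrices over any
field of characteristic zero can be multiplied in $O(n^{2.36})$
arithmetic operations, and that $\omega\leq\log_2 5<2.322$ over such
fields. This implies the bound $\omega<2.37115924$, which Zadeh obtained
from a large numerical certificate. The proof encodes a batch of square
matrix products in two explicit polynomials, multiplies their values on
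an integer grid, and reads the answers from the interpolant. Block
recursion then gives the algorithm. The exponent is not new: it is weaker
than OpenAI's $9/4$, and it follows from Li's application of OpenAI's
separation lemma to a tensor of Strassen. Our contribution is to replace
that derivation by one exact identity. The resulting proof uses no border
rank, degeneration, symmetrization, asymptotic spectrum, or asymptotic
sum inequality, and it needs no machine computation.
\end{abstract}

\section{Introduction}

We prove the bound $\omega<2.37115924$ of Zadeh~\cite{zadeh2026} using
polynomial interpolation and block recursion. The whole argument is in
Sections~\ref{sec:construction} and~\ref{sec:verification}, together
with a standard Vandermonde lemma in the appendix. It invokes no result
from the matrix multiplication literature.

For a field $\mathbb F$, let $\omega_{\mathbb F}$ be the infimum of the
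exponents $\tau$ for which $O(n^\tau)$ arithmetic operations suffice to
multiply two $n\times n$ matrices over $\mathbb F$, and put
$\omega=\omega_{\mathbb Q}$. Strassen~\cite{strassen1969} proved
$\omega<3$ and later introduced the laser method~\cite{strassen1987},
with which Coppersmith and Winograd~\cite{coppersmith1990} reached
$2.376$. Recent refinements~\cite{alman2025,dupont2026} require large
numerical optimizations. Zadeh's bound belongs to this line. It combines
the tensor theorem of Alman et al.\ with a machine-checked witness, found
by a search in $212\,820$ coordinates.

In 2026 OpenAI proved $\omega<2.258$~\cite{openai2258} and then
$\omega_{\mathbb C}\leq9/4$~\cite{openai94}. The central new tool is a
separation lemma, which turns tensors that share one set of variables
into independent tensors. Amanov, van den Berg, and
Zuiddam~\cite{amanov2026}, Li~\cite{li2026}, and Do\u{g}an et
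al.~\cite{dogan2026} have given streamlined proofs of the $9/4$ bound.
Pass~\cite{pass2026} gives a constructive proof, which composes many
rounds of approximate polynomial packings.

The shortest earlier route below $2.37115924$ that we know is
\cite[Example~2.2]{li2026}; a version using the asymptotic spectrum
appears in \cite[Section~4]{amanov2026}. Li applies separation to powers
of Strassen's tensor $\sum_{i=1}^q(x_0y_i+x_iy_0)z_i$ and obtains
$\omega\leq3\log(q+1)/\log(2q)$. This equals $\log_2 5$ at $q=4$ and is
slightly smaller at $q=3$. His derivation uses two border rank bounds, a
monomial degeneration, cancellation of an auxiliary tensor, and a further
tensor-power limit. It also relies on the standard passages from
degeneration to restriction and from rectangular to square products. We
show that at $q=4$ one exact identity and one recurrence do all of this
work.

\begin{theorem}
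\label{thm:main}
Let $\mathbb F$ be a field of characteristic zero and let $r\geq2$ be an
even integer. Two $n\times n$ matrices over $\mathbb F$ can be multiplied
in
\[
 O\bigl(n^{\log_2 5+8/r}\bigr)
\]
arithmetic operations, by an algorithm with rational constants. The
implied constant depends only on $r$. In particular, $O(n^{2.36})$
operations suffice over $\mathbb Q$, $\mathbb R$, and $\mathbb C$, and
\[
 \omega_{\mathbb F}\leq\log_2 5<2.37115924.
\]
\end{theorem}

Theorem~\ref{thm:main} contains every assertion of
\cite[Theorem~1]{zadeh2026}. Table~\ref{tab:bounds} compares it with
earlier bounds and their methods.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.12}
\begin{tabular}{@{}llll@{}}
\toprule
Year & Work & Bound & Method\\
\midrule
1969 & Strassen~\cite{strassen1969} & $<2.808$ & block recursion\\
1987 & Strassen~\cite{strassen1987} & $<2.479$ & laser method\\
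1990 & Coppersmith and Winograd~\cite{coppersmith1990} & $<2.376$ & laser method\\
2026 & Dupont et al.~\cite{dupont2026} & $<2.371177$ & laser method, numerical search\\
2026 & Zadeh~\cite{zadeh2026} & $<2.37115924$ & laser method, numerical search\\
2026 & OpenAI~\cite{openai94} & $\leq9/4$ & separation, asymptotic spectrum\\
2026 & Amanov et al.~\cite{amanov2026}, example & $<2.3212$ & separation, asymptotic spectrum\\
2026 & Li~\cite{li2026}, example & $<2.322$ & separation, asymptotic restriction\\
\midrule
2027 & \textbf{This paper} & $\leq\log_2 5$ & interpolation, block recursion\\
\bottomrule
\end{tabular}
\caption{Selected bounds on the exponent. The rows marked ``example''
are introductory applications in papers that also prove the $9/4$ bound.}
\label{tab:bounds}
\end{table}

\paragraph{Contributions.}
Three choices shorten the proof.
\begin{enumerate}
\item \textbf{One interpolation in place of two border rank bounds.}
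Each unwanted cross product omits a variable. So does its interpolant,
however large the degrees of the cross product are. Such products can
therefore be ignored exactly, with no small parameter.
\item \textbf{An exact quadratic test in place of a degeneration.}
We label the products in a batch by integer vectors with small
coordinates. The quadratic weight that separates them then has a short
range, and it can be interpolated along with everything else.
\item \textbf{Square matrices from the start.}
With four nonzero exponents per variable, the row, column, and inner
index sets have equal size. A batch of square products reduces to batches
of smaller square products, so the construction can call itself directly.
\end{enumerate}

The underlying mechanism is due to earlier authors. Our row and column
sets correspond to the central blocks of a power of Strassen's
tensor~\cite{strassen1987}, in the form used by Cohn, Kleinberg, Szegedy,
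and Umans~\cite{cohn2005}. The quadratic test is the one behind OpenAI's
separation lemma~\cite[Proposition~3.1]{openai94}, and we take the
combination of these two ideas from~\cite{li2026,amanov2026}. Exact
separation also has a precedent: Li~\cite[Remark~2.4]{li2026} notes that
\cite{openai2258} achieves it by zeroing out variables. Splitting labels
into digits follows Behrend~\cite{behrend1946} and plays the role of
Bini's conversion of approximate algorithms~\cite{bini1980}. Recursion on
batches goes back to Sch\"onhage~\cite{schonhage1981}.

Section~\ref{sec:construction} defines the polynomials and the grid.
Section~\ref{sec:verification} checks the identity, counts operations,
and proves Theorem~\ref{thm:main}. The appendix proves the interpolation
lemma.

\section{Construction and evaluation grid}
\label{sec:construction}

Fix a field $\mathbb F$ of characteristic zero and an even integer
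$r\geq2$. Put
\[
 N=r^2,\qquad d=2^r,\qquad m=2^N=d^{\,r}.
\]
We construct a scheme for computing many independent products of
$m\times m$ matrices at once.

\subsection{Labels, rows, and columns}

Let $U=\{0,\dots,d-1\}^r$, so that $|U|=m$. Writing each coordinate of
$h\in U$ with $r$ binary digits gives a string of $N$ bits. Let
$S(h)\subseteq\{1,\dots,N\}$ be the set of positions of its ones. The
map $S$ is a bijection from $U$ to the subsets of $\{1,\dots,N\}$. The
products will be labeled by
\[
 H=\{h\in U:|S(h)|=N/2\},\qquad M=|H|=\binom{N}{N/2}.
\]
For $h\in H$, define
\begin{align*}
 I_h&=\{i\in\{0,1,2,3,4\}^N: i_\ell\neq0\text{ exactly when }\ell\in S(h)\},\\
 J_h&=\{j\in\{0,1,2,3,4\}^N: j_\ell\neq0\text{ exactly when }\ell\notin S(h)\}.
\end{align*}
Both sets have $4^{N/2}=m$ elements. If $i\in I_h$ and $j\in J_h$, then
every coordinate of $i+j$ lies in $\{1,2,3,4\}$. Once $h$ is known, the
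sum $i+j$ determines $i$ and $j$.

The input is a pair of $m\times m$ matrices $A_h,B_h$ for each $h\in H$.
Index the entries of $A_h$ by $I_h\times U$ and those of $B_h$ by
$U\times J_h$. The entries may themselves be square blocks over
$\mathbb F$ of a common size; we never assume that they commute.

\subsection{The two encoding polynomials}

Take variables $x=(x_1,\dots,x_N)$, $y=(y_1,\dots,y_r)$, and $z$, which
commute with one another and with the entries. Write
$x^i=\prod_\ell x_\ell^{i_\ell}$, and similarly for $y$. A dot denotes
the usual inner product on $\mathbb Z^r$. Define Laurent polynomials
$F=\sum_{h\in H}F_h$ and $G=\sum_{h\in H}G_h$ by
\begin{equation}
\label{eq:encoding}
\begin{aligned}
 F_h&=\sum_{i\in I_h}\sum_{u\in U}A_h[i,u]\;x^i\,y^{u}\,z^{2h\cdot u},\\
 G_h&=\sum_{v\in U}\sum_{j\in J_h}B_h[v,j]\;x^j\,y^{h-v}\,z^{h\cdot h-2h\cdot v}.
\end{aligned}
\end{equation}
The $x$-variables will keep $A_h$ from being paired with $B_{h'}$ for
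$h'\neq h$. The variables $y$ and $z$ will match the inner indices $u,v$
and keep the outputs of different products apart.

\subsection{Interpolation on the grid}

Let $\mathcal P$ be the space of Laurent polynomials, with blocks as
coefficients, whose monomials $x^ay^bz^c$ satisfy
\begin{equation}
\label{eq:ranges}
 0\leq a_\ell<5,\qquad -d\leq b_k<2d,\qquad -2rd^2\leq c<3rd^2
\end{equation}
for all $\ell$ and $k$. The corresponding grid of values of $(x,y,z)$ is
\[
 \Omega=\{1,\dots,5\}^N\times\{1,\dots,3d\}^r\times\{1,\dots,5rd^2\}.
\]
By Lemma~\ref{lem:interpolation}, every block-valued function on $\Omega$
agrees with a unique member of $\mathcal P$, its \emph{interpolant}. The
coefficients of the interpolant are fixed rational linear combinations of
the function values. If the function does not depend on $x_\ell$, then
$x_\ell$ does not occur in its interpolant.

The scheme evaluates $F$ and $G$ on $\Omega$, forms the $|\Omega|$ block
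products $F(w)G(w)$ for $w\in\Omega$, and computes their interpolant $P$.
Apart from these products, it only forms fixed rational linear
combinations of blocks.

\section{Verification and operation count}
\label{sec:verification}

\subsection{The decoding identity}

The product $FG$ does not lie in $\mathcal P$ in general, so $P$ may
differ from $FG$. The coefficients we need are nevertheless correct.

\begin{proposition}[Exact decoding]
\label{prop:decoding}
For $g\in H$, $i\in I_g$, and $j\in J_g$, the coefficient of
\begin{equation}
\label{eq:target}
 x^{i+j}\,y^{g}\,z^{g\cdot g}
\end{equation}
in $P$ is $(A_gB_g)[i,j]$.
\end{proposition}

\begin{proof}
By linearity, $P$ is the sum of the interpolants of $F_hG_{h'}$ over all
$h,h'\in H$.

Suppose first that $h\neq h'$. The sets $S(h)$ and $S(h')$ are distinct
and have the same size, so there is some $\ell\in S(h')\setminus S(h)$.
The variable $x_\ell$ occurs in neither $F_h$ nor $G_{h'}$. Hence it does
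not occur in the interpolant of $F_hG_{h'}$. It does occur in
\eqref{eq:target}, so this pair contributes nothing.

Now suppose that $h=h'$. The product $F_hG_h$ is the sum of the terms
\[
 A_h[i',u]\,B_h[v,j']\;x^{i'+j'}y^{b}z^{c},
 \qquad b=h+u-v,\quad c=h\cdot h+2h\cdot(u-v),
\]
over $i'\in I_h$, $j'\in J_h$, and $u,v\in U$. The coordinates of
$i'+j'$ are at most $4$, and those of $h,u,v$ lie in $[0,d-1]$. Thus the
exponents satisfy \eqref{eq:ranges}, and $F_hG_h$ is its own interpolant.
Expanding $b\cdot b$ gives
\begin{equation}
\label{eq:square}
 b\cdot b-c=(u-v)\cdot(u-v).
\end{equation}
If a term has the monomial \eqref{eq:target}, then $b=g$ and
$c=g\cdot g$, so \eqref{eq:square} forces $u=v$. Then $h=b=g$, and
$i'+j'=i+j$ gives $i'=i$ and $j'=j$. Conversely, every term with $h=g$,
$i'=i$, $j'=j$, and $u=v$ has that monomial. The coefficient is therefore
$\sum_{u\in U}A_g[i,u]\,B_g[u,j]$.
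\end{proof}

\subsection{From batches to a single product}

Since $(3d)^r=3^rm$ and $d^2=4^r$, the number of block products is
$|\Omega|=5r\cdot12^r\cdot5^Nm$. Also $M\geq m/(r^2+1)$, because $M$ is
the largest of $N+1$ binomial coefficients with sum $m$. For $r\geq2$,
both $5r$ and $r^2+1$ are at most $4^r$. Hence
\begin{equation}
\label{eq:count}
 \frac{|\Omega|}{M}\leq5r(r^2+1)\,12^r\,5^N\leq K,
 \qquad\text{where }K=2^{8r}5^N.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We compute a batch of $M$ products of $m^k\times m^k$ matrices
recursively. Let $T(k)$ be the number of operations used, with $T(0)=M$.
For $k\geq1$, view each input as an $m\times m$ matrix of blocks of order
$m^{k-1}$ and apply the scheme. Proposition~\ref{prop:decoding} recovers
all $M$ products. By \eqref{eq:count}, the required block products fit
into $K$ batches of size $M$, padded with zero matrices if necessary.
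Evaluation and interpolation take a fixed number of linear operations on
blocks. Therefore
\[
 T(k)\leq K\,T(k-1)+C\,m^{2(k-1)},
\]
where $C$ depends only on $r$. As $m^2=4^N<K$, dividing by $K^k$ and
summing a geometric series gives $T(k)=O(K^k)$.

To multiply one pair of $n\times n$ matrices, pad them to order $m^k$
with $k=\lceil\log_m n\rceil$, and fill the rest of the batch with zero
matrices. The cost is $O(K^k)=O(n^{\log_mK})$, and
\[
 \log_mK=\frac{N\log_2 5+8r}{N}=\log_2 5+\frac8r.
\]
Since $5^3<2^7$, we have $\log_2 5<7/3$. For $r=300$ the exponent is thus
less than $7/3+2/75=2.36$. Letting $r$ grow gives
$\omega_{\mathbb F}\leq\log_2 5$.
\end{proof}

\section{Discussion}

The exponent can be read from the three factors of the grid. The
$x$-variables cost $5^N$ points for matrices of order $2^N$. The
$y$-variables cost about $2^N$ points, which is repaid by computing about
$2^N$ products together. The variable $z$ costs only $2^{O(\sqrt N)}$
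points. This last estimate is the reason for using vector labels. With
integer labels between $0$ and $m-1$, the exponents of $z$ would span a
range of order $m^2$, and interpolating them would destroy the saving.

The simplification has a limited scope. We prove only the instance of
separation needed here, whereas the general lemma
of~\cite{openai94,li2026} applies to arbitrary tensors and leads to the
stronger bound $9/4$. The algorithm is also purely asymptotic: the choice
$r=300$ has base size $m=2^{90000}$.

\appendix
\section{The interpolation lemma}

\begin{lemma}[Interpolation on a product grid]
\label{lem:interpolation}
Let $E_1,\dots,E_p$ be finite sets of consecutive integers, each
containing $0$, and let $V$ be a vector space over $\mathbb Q$. Every
function $f\colon\prod_k\{1,\dots,|E_k|\}\to V$ agrees with a unique
Laurent polynomial in $t_1,\dots,t_p$ with coefficients in $V$ and
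exponent vectors in $\prod_kE_k$. Its coefficients are rational linear
combinations of the values of $f$, with weights independent of $f$. If
$f$ does not depend on its $k$th argument, then $t_k$ does not occur in
this polynomial.
\end{lemma}

\begin{proof}
The matrix $(w^e)$, with $1\leq w\leq|E_k|$ and $e\in E_k$, is a
Vandermonde matrix whose rows have been multiplied by the nonzero numbers
$w^{\min E_k}$. It is therefore invertible over $\mathbb Q$. Evaluation
on the grid is given by the Kronecker product of these $p$ matrices,
which is also invertible over $\mathbb Q$. This proves the first two
assertions. If $f$ does not depend on its $k$th argument, interpolate it
in the other variables. The result agrees with $f$ on the whole grid and
has permitted exponents, since $0\in E_k$. By uniqueness it is the
required polynomial.
\end{proof}

\end{document}
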